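# Non-universal Parametric Correlations at a Weakly Confined Hard Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Dyson Brownian motion of $N$ levels on the half-line in the potential $x^\alpha$, for $0<\alpha<1/2$ and $\beta\ge1$. For large $N$ and $1\le t\le N^{(1-\varepsilon)(2-\alpha)/\alpha}$, we prove that the time correlation of the conductance lies between two constant multiples of $t^{-1/(2-\alpha)}$. Hence the $t^{-2/3}$ law, which Eriksen and Chen derived for $\alpha>1/2$, extends to no $\alpha<1/2$, and every exponent in $(1/2,2/3)$ occurs. In the limit of large mean conductance we find the amplitude of the tail in closed form, and we show that the equal time variance keeps its universal value. No hydrodynamical approximation is made.

## 1 Introduction.

Consider levels in $\Omega=\{0<x_1<\dots<x_N\}$ with probability density proportional to $e^{-\beta W}$, where
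$$W=-\sum_{a<b}\ln|x_a-x_b|+\sum_a u(x_a),\qquad u(x)=x^\alpha .$$
Averages are written $\langle\cdots\rangle$. For $\alpha>1/2$ the level density near the origin is proportional to $x^{-1/2}$. For $\alpha<1/2$, the case of weak confinement, the mean field density at $N=\infty$ is
$$\sigma(x)=Dx^{\alpha-1},\qquad D=\frac{\alpha}{\pi}\tan\pi\alpha .$$
It satisfies ${\rm P}\!\int\sigma(x')(x-x')^{-1}dx'=u'(x)$, because
$${\rm P}\!\int_0^\infty\frac{x'^{\,p}}{x-x'}\,dx'=\pi\cot(\pi p)\,x^p,\qquad -1<\Re p<0. \tag{1}$$

In Dyson's model [2] an external perturbation moves the levels according to
$$\gamma\,dx_a=-\frac{\partial W}{\partial x_a}\,d\tau+\sqrt{2\gamma/\beta}\;dB_a, \tag{2}$$
with reflection at the origin. The correlations of this motion in the bulk were found by Spohn [3] and Beenakker [4], and those at a soft edge by Macêdo [5]. Eriksen and Chen [1] solved the linearized hydrodynamical equation for the density $x^{-1/2}$. They found that the correlation of the conductance $\sum_a(1+x_a)^{-1}$ decays as $C_{2/3}t^{-2/3}$. They also argued that Beenakker's equal time variance [6] does not depend on the potential at all. This leaves open whether the parametric result extends to weak confinement too. We show that it does not.

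The work on weak confinement known to us is static. Non-universal local statistics were observed in [7] and analysed for $\beta=2$ in [8, 9]. An infinite particle version of (2) at the usual hard edge was constructed in [10]. Sharp long time tails are known for conservative lattice gases [11, 12], where the interaction is local and the system is translation invariant.

By an *observable* we mean a bounded Lipschitz function on $\Omega$. As in [1], time is measured by $t=D\tau/\gamma$. The motion (2) is understood as the stationary reversible process whose Dirichlet form is the closure, from observables, of
$${\cal E}(U)=\frac1{\beta D}\Big\langle\sum_a\Big(\frac{\partial U}{\partial x_a}\Big)^2\Big\rangle .$$
We study
$$g_z=\sum_a\frac{z}{z+x_a},\qquad {\rm Var}[g_z,t]=\langle g_z(t)g_z(0)\rangle-\langle g_z\rangle^2 .$$
The conductance is $g_1$. After rescaling, $g_z$ is the conductance in the potential $z^\alpha x^\alpha$, so large $z$ means large mean conductance.

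Throughout, we fix $0<\alpha<1/2$, $\beta\ge1$ and $0<\varepsilon<1$, and put
$$\theta=\frac1{2-\alpha},\qquad \ell_N=N^{(1-\varepsilon)/\alpha}.$$
For comparison, a typical level is of order $N^{1/\alpha}$. Positive constants $c,C$ depend only on $\alpha,\beta,\varepsilon$, and $N$ is assumed to exceed such a constant.

**Theorem 1.** *For $1\le z\le\ell_N$ and $0\le t^\theta\le\ell_N$,*
$$c\,\frac{z}{z+t^\theta}\le{\rm Var}[g_z,t]\le C\,\frac{z}{z+t^\theta}. \tag{3}$$
*If, within this range, $z\to\infty$ and $t^\theta/z\to\infty$, then*
$${\rm Var}[g_z,t]\sim C_\theta\,\frac{z}{t^{\theta}},\qquad 
C_\theta=\frac1{4\beta}\Big(\frac\theta\pi\Big)^{\theta}\frac{\Gamma(1-\theta/2)}{\cos(\pi\theta/2)\,\Gamma(1+\theta/2)\,\Gamma(1-\theta)} . \tag{4}$$

**Theorem 2.** *There is $\eta>0$ such that, for $1\le z\le\ell\le\ell_N$,*
$${\rm Cov}(g_z,g_\ell)=\frac{\sqrt{z\ell}}{2\beta(\sqrt z+\sqrt\ell)^2}\,\big(1+O(z^{-\eta})\big). \tag{5}$$

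Thus the equal time variance tends to the universal value $1/(8\beta)$ as $z\to\infty$, while no change of the unit of time makes the parametric variance universal. At the endpoint $\theta=2/3$, with $\beta=2$, formula (4) gives
$$\Big(\frac3{2\pi^2}\Big)^{1/3}\frac{\Gamma(2/3)}{2\,\Gamma(1/3)^2}\approx0.050346,$$
which is exactly the constant $C_{2/3}$ of [1]. We do not treat $\alpha\ge1/2$, and at fixed $z$ we determine the exponent but not the amplitude.

The heuristic reason for (3) is as follows. In time $t$ a disturbance spreads over a length $\ell=t^\theta$. Near the wall its density is $(x\ell)^{-1/2}$, whatever $\alpha$ is. This is the singular term in the modes of [1], whose structure was conjectured there to persist for other hard edge densities. Each of the two measurements of $g_z$ therefore contributes a factor $\sqrt{z/\ell}$.

The difficulty is to keep this power exact across all scales, down to the level spacing. We use the Helffer–Sjöstrand representation [13] and its maximum principle, as was done for gradient fields in [14] and for one-dimensional gases in [15, 16]. Our barrier depends on a random scale beyond which the configuration is regular, a device familiar from stochastic homogenization [17]. We choose that scale to be almost superharmonic.

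Section 2 linearizes the problem with an error bound. Section 3 constructs the barrier and proves Theorem 2. Section 4 proves Theorem 1. Three lemmas are proved in the appendices.

## 2 Linearization.

The energy is convex in the variables $y_a=\ln x_a$. Put
$$\partial_a=\frac{\partial}{\partial y_a},\qquad\nabla=(\partial_a)_a,\qquad H=\beta W-\sum_ay_a,\qquad L=\sum_a\big(\partial_a^2-(\partial_aH)\partial_a\big).$$
The operator $L$ is auxiliary and is not the generator of (2). On vector fields define
$$(A\phi)_a=-L\phi_a+\beta\alpha^2x_a^\alpha\phi_a+\sum_{b\ne a}c_{ab}(\phi_a-\phi_b),\qquad c_{ab}=\frac{\beta x_ax_b}{(x_a-x_b)^2}.$$
This is $-L$ plus the Hessian of $H$, so $A\nabla=-\nabla L$. Its quadratic form is
$${\cal B}(\phi)=\Big\langle\sum_a|\nabla\phi_a|^2+\beta\alpha^2\sum_ax_a^\alpha\phi_a^2+\sum_{a<b}c_{ab}(\phi_a-\phi_b)^2\Big\rangle .$$
Let ${\cal V}$ be the space of fields in $H^1_{\rm loc}(\Omega)$ with ${\cal B}(\phi)<\infty$. Inequalities between fields are componentwise, and $A$ acts in the sense of distributions.

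**Lemma 1** (Appendix C). *Let $U$ be an observable and let $\phi,\xi\in{\cal V}$.*

*(a) For each smooth observable $F$ there is $\phi^F\in{\cal V}$, independent of $U$, with $A\phi^F=\nabla F$ and ${\rm Cov}(F,U)=\langle\phi^F\cdot\nabla U\rangle$.*

*(b) We have $\langle\phi\cdot\nabla U\rangle^2\le{\cal B}(\phi)\,{\rm Var}\,U$. If $A\phi$ is bounded, then ${\cal B}(\phi,\xi)=\langle\xi\cdot A\phi\rangle$.*

*(c) If $\Phi\in H^1_{\rm loc}$, $\Phi\ge0$ and $A\phi\le A\Phi$, then $\phi\le\Phi$.*

Let ${\cal N}(x)$ be the number of levels in $(0,x]$. Put $n(x)=Dx^\alpha/\alpha$ and $B=N^{(1-\varepsilon/2)/\alpha}$.

**Lemma 2** (Appendix B). *There is $0<\delta<\min(\alpha,\varepsilon/4)$ with the following property. For every $r\ge1$ and every $\lambda_0\ge C$ there is a function $\Lambda\ge\lambda_0$ on $\Omega$ such that, almost surely,*
$$|{\cal N}(x)-n(x)|\le\Lambda\,\big(1+x^{\alpha-\delta}+x^\alpha{\bf 1}_{x>B}\big)\qquad\text{for all }x>0. \tag{6}$$
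*Moreover $Z=\Lambda^r$ satisfies $LZ\le Z$ weakly, and $\langle Z^2+|\nabla Z|^2\rangle$ is bounded uniformly in $N$.*

The numbers $r$ and $\lambda_0$ will be fixed in Section 3.

For $1\le\ell\le\ell_N$ write $v_a=x_a/\ell$, and note that $\ell/B\le\ell^{-2\delta}$. Call $f$ *tame* if $f(\infty)=0$ and $|vf'(v)|\le C\min(v^\eta,v^{-\alpha-\eta})$ for some $\eta>0$. Integrating by parts and using (6), we get, for some $\eta'>0$,
$$\ell^{-\alpha}\sum_af(v_a)=D\int_0^\infty f(v)\,v^{\alpha-1}dv+O(\Lambda\ell^{-\eta'}). \tag{7}$$

Next define
$$T\chi(x)=x\frac d{dx}\,{\rm P}\!\int_0^\infty\frac{\chi(x')}{x-x'}\,dx',\qquad \chi_z(x)=\frac{\sqrt{xz}}{x+z},\qquad \phi[\chi]_a=\frac{x_a^{-\alpha}\chi(x_a)}{\beta D}.$$
The operator $T$ commutes with dilations. For $\chi_z$ the principal value equals $-\pi z/(x+z)$. Hence
$$T\chi_z=\pi\chi_z^2,\qquad \partial_ag_z=-\chi_z(x_a)^2 . \tag{8}$$
We say that a smooth $\chi$ *has scale* $z$ if $|(x\,d/dx)^j\chi|\le C\chi_z$ for $0\le j\le3$. The function $\chi_z$ is an example. In this case $x^{-\alpha}\chi$ is bounded and Lipschitz in $\ln x$, so $\phi[\chi]\in{\cal V}$.

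**Lemma 3.** *If $\chi$ has scale $z>0$, then*
$$\big|(A\phi[\chi])_a-T\chi(x_a)\big|\le C\Lambda\,\chi_z(x_a)\,e(x_a),\qquad e(x)=x^{-\alpha}+x^{-\delta}+\min\big(1,\sqrt{x/B}\,\big).$$
*The constant does not depend on $z$, $r$ or $\lambda_0$.*

*Proof.* We have $\phi[\chi]_a=\psi(x_a)/x_a$ with $\psi=\chi/(\beta\sigma)$. This field is a gradient, so $A\phi[\chi]$ is the gradient of
$$\sum_a(\partial_aH-\partial_a)\phi[\chi]_a=\sum_a(\beta u'\psi-\psi')(x_a)-\beta\sum_{a<b}\psi[x_a,x_b],$$
where $\psi[\cdots]$ denotes a divided difference. With $x=x_a$ this gives
$$(A\phi[\chi])_a=x\Big(\beta(u'\psi)'(x)-\psi''(x)-\beta\sum_{b\ne a}\psi[x,x,x_b]\Big). \tag{9}$$
Dropping $\psi''$ and including the term $b=a$ costs $O(x^{-\alpha}\chi_z(x))$. If the sum is then replaced by an integral against $\sigma$, the result is $T\chi(x)$, since ${\rm P}\!\int\sigma(x')(x-x')^{-1}dx'=u'(x)$. The error of that replacement is at most
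$$\beta x\int_0^\infty\big|\psi[x,x,x',x']\big|\;|{\cal N}(x')-n(x')|\,dx'.$$

For $x/2\le x'\le2x$ we bound the divided difference by the supremum of $|\psi'''|$ on that interval. Elsewhere we use
$$\psi[x,x,x',x']=\frac{\psi'(x)+\psi'(x')-2\psi[x,x']}{(x-x')^2},\qquad \frac{\chi_z(x')}{\chi_z(x)}\le\max\Big(\sqrt{\frac x{x'}},\sqrt{\frac{x'}x}\Big).$$
In all cases
$$\big|\psi[x,x,x',x']\big|\le Cx^{-2-\alpha}\chi_z(x)\min\big((x/x')^{\alpha+1/2},(x/x')^{\alpha+3/2}\big).$$
This is integrable at $x'=0$ because $\alpha<1/2$. Integrating it against (6) proves the lemma. ∎

For fixed $N$, (6) also holds with a constant in place of $\Lambda$. So $A\phi[\chi]$ is bounded whenever $T\chi$ is, and Lemma 1(b) applies to it.

In this notation the linearized hydrodynamical equation for the integrated density is $\partial\chi/\partial t=-x^{\alpha-2}T\chi$. We need one solution of its Laplace transformed version.

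**Lemma 4** (Appendix A). *There is a real function $X$ of scale $1$ such that $Y=TX$ satisfies*
$$X(v)+v^{\alpha-2}Y(v)=v^{-1/2}. \tag{10}$$
*For some $\eta>0$ we have $|Y|+|vY'|\le C\min(v^{1+\eta},v^{-1/2})$, and*
$$I:=\int_0^\infty v^{-3/2}Y(v)\,dv=\pi^2\beta\,\Gamma(1-\theta)\,C_\theta . \tag{11}$$

## 3 Hard edge correlations.

The next estimate says that the linearized solution remains accurate far beyond its own scale.

**Proposition 5.** *Let $1\le z\le\ell\le\ell_N$. Let $\chi$ have scale $z$, and let $F$ be a smooth observable with $\partial_aF=T\chi(x_a)$. For suitable constants $r,\lambda_0,M_1$ with $r\ge M_1+1$,*
$$\big|\phi^F_a-\phi[\chi]_a\big|\le C\Lambda^{M_1}z^{-\delta}\sqrt{z/\ell}\;\ell^{-\alpha}G(v_a),\qquad G(v)=v^{-\alpha}(1+v^{-1/2}). \tag{12}$$

*Proof.* Write $x=x_a$, omit the index $a$, and put $\zeta=\phi^F-\phi[\chi]$. By Lemma 3,
$$|A\zeta|\le C\Lambda\,E(x),\qquad E(x)=z^{-\delta}\Big(1+\frac xz\Big)^{-(1+\delta)/2}+\sqrt{\frac z{\max(x,B)}}\,. \tag{13}$$
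We construct a supersolution. In the first two steps $\lambda\ge\Lambda$ is a parameter which is not differentiated. Put
$$m=\alpha/\delta,\qquad M=2m+4+4/\delta,\qquad K=z\lambda^M .$$

*Step 1. A supersolution in every configuration.* Formula (9) also holds for $\chi=1$. Then $\psi$ is a multiple of $x^{1-\alpha}$ and $u'\psi$ is constant. By concavity all remaining terms in (9) are nonnegative. Each $b<a$ contributes at least $\beta x|\psi''(x)|/2$. Hence $A\phi[1]\ge c\,a\,x^{-\alpha}$.

Let $x'=\min(x,B)$. If $x'^{\,\delta}\ge C\lambda$, then (6) gives $a\ge n(x')/2$. Otherwise $a\ge1\ge c\lambda^{-m}x'^{\,\alpha}$. Since $\alpha<1/2$, it follows that
$$A\phi[1]\ge c\,x^{-\alpha}+c\,\lambda^{-m}\sqrt{\frac B{\max(x,B)}}\,. \tag{14}$$

*Step 2. A profile which decays like $x^{-1/2}$.* Put
$$\chi_*=\frac1\pi\int_0^\infty\chi_w\,\min\big(1,w^{-(1+\delta)/2}\big)\frac{dw}w,\qquad \phi^*=\phi[\chi_*(\cdot/K)].$$
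We have $\chi_w(x)=\chi_1(x/w)$ and $\int\chi_w\,dw/w=\pi$. So $\chi_*$ is decreasing, and
$$\chi_*\le C(1+x)^{-1/2},\qquad 0\le1-\chi_*\le C\sqrt x,\qquad |(x\,d/dx)^j\chi_*|\le C\chi_*\quad(j\le2).$$
Both $\chi_*$ and $1-\chi_*$ are positive mixtures of the $\chi_w$, so Lemma 3 and (8) apply to them by superposition. We claim that, if $\lambda_0$ is large,
$$A\phi^*\ge c\,\phi^*+c\,\lambda^{-m}\Big(1+\frac xK\Big)^{-(1+\delta)/2}-C\lambda\sqrt{\frac K{\max(x,B)}}\,. \tag{15}$$
There are three cases.

(i) Let $x\le B$ and $x\le\lambda^{-2m-4}K$. Lemma 3, applied to the mixture $1-\chi_*$, gives
$$|A(\phi[1]-\phi^*)|\le C\lambda\sqrt{x/K}\,(1+x^{-\alpha})\le C\lambda^{-m-1}(1+x^{-\alpha}).$$
This is at most half of the right side of (14), so (15) holds.

(ii) Let $\lambda^{-2m-4}K<x\le B$. Then $x\ge\lambda^{4/\delta}$, so
$$x^{-\alpha}+x^{-\delta}\le C\lambda^{-2}(1+x/K)^{-\delta/2}.$$
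Lemma 3, applied to the mixture $\chi_*$, now gives
$$A\phi^*\ge(c-C/\lambda)(1+x/K)^{-(1+\delta)/2}-C\lambda\sqrt{K/B}.$$
Here $\phi^*\le C(1+x/K)^{-(1+\delta)/2}$, so (15) holds.

(iii) Let $x>B$. Since $T\chi_w\ge0$, Lemma 3 gives $A\phi^*\ge-C\lambda\sqrt{K/x}$. The two positive terms in (15) are at most $C\sqrt{K/x}$, so (15) holds after enlarging $C$.

Now set
$$\Phi=\lambda^{m+2}\Big(z^{-\delta}\phi^*+\lambda^M\sqrt{z/B}\;\phi[1]\Big).$$
Since $M-m\ge M/2+2$, the bound (14) absorbs the negative term in (15) when $\lambda_0$ is large. Therefore
$$A\Phi\ge c_1\Phi+c\lambda^2E(x)\qquad\text{at frozen }\lambda. \tag{16}$$

*Step 3. Substituting $\lambda=\Lambda$.* Regard $\Phi_a$ as a function of $y_a$ and $k=\ln\lambda$. By the properties of $\chi_*$,
$$\Phi\le\Phi_k\le C_1\Phi,\qquad|\Phi_{kk}|\le C_1\Phi,\qquad|\Phi_{ky}|\le C_1\Phi .$$
The constants $c_1$ and $C_1$ do not depend on $r$. For $k=\ln\Lambda$, the inequality $LZ\le Z$ reads
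$$-Lk\ge r|\nabla k|^2-1/r .$$

Put $M_1=M+m+2$ and take $r\ge M_1+1$. On compact subsets of $\Omega$, both $\Phi$ and $\Phi_k/Z$ are then Lipschitz functions of $(y_a,Z)$. Thus $\Phi\in H^1_{\rm loc}$. We may also test $LZ\le Z$ against $\Phi_k/Z$ times a nonnegative test function, which justifies the chain rule in weak form.

The dependence of $k$ on the configuration adds to $A\Phi$ at least
$$\Phi_k\Big(r|\nabla k|^2-\frac1r\Big)-\Phi_{kk}|\nabla k|^2-2\Phi_{ky}\partial_ak\;\ge\;-\Big(\frac{C_1}r+\frac{C_1^2}{r-C_1}\Big)\Phi .$$
For large $r$ this is at least $-c_1\Phi$. By (13) and (16), $A\Phi\ge|A\zeta|$ when $\lambda_0$ is large. Lemma 1(c), applied to $\pm\zeta$, gives
$$|\zeta|\le\Phi\le C\Lambda^{M_1}x^{-\alpha}\sqrt z\,\big(z^{-\delta}x^{-1/2}+B^{-1/2}\big).$$
Since $\sqrt{\ell/B}\le z^{-\delta}$, this proves (12). ∎

From now on $r$ and $\lambda_0$ are fixed. By Lemma 2, $\langle\Lambda^{2M_1+2}\rangle\le C$, and no higher moment will be needed. We write
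$$\phi^z=\phi^{-g_z},\qquad\mu=z/\ell,\qquad k_\mu(v)=\frac{\sqrt v}{v+\mu},$$
so that $\chi_z(\ell v)=\sqrt\mu\,k_\mu(v)$. By (8), Proposition 5 compares $\phi^z$ with $\phi[\chi_z]/\pi$.

*Proof of Theorem 2.* Lemma 1(a) gives ${\rm Cov}(g_z,g_\ell)=\langle\sum_a\phi^z_a\,\chi_1(v_a)^2\rangle$. The functions $G\chi_1^2$ and $v^{-\alpha}k_\mu\chi_1^2$ are tame, uniformly in $\mu\le1$. Hence (7) and (12) give
$${\rm Cov}(g_z,g_\ell)=\frac{\sqrt\mu}{\pi\beta}\Big(\int_0^\infty\frac{\sqrt v\,dv}{(v+\mu)(1+v)^2}+O(z^{-\eta})\Big).$$
The integral equals $\pi/[2(1+\sqrt\mu)^2]$. ∎

We also record that
$$c\sqrt{z/\ell}\le{\rm Cov}(g_z,g_\ell)\le C\sqrt{z/\ell},\qquad1\le z\le\ell\le\ell_N. \tag{17}$$
Theorem 2 gives the upper bound, and it gives the lower bound when $z$ exceeds a constant $z_0$. For $1\le w\le z_0$ we have $\chi_w^2\ge\chi_{z_0}^2/z_0$, and every $\phi^w$ is nonnegative by Lemma 1(c). Applying this to each argument of the covariance gives
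$${\rm Cov}(g_z,g_\ell)\ge z_0^{-2}\,{\rm Cov}(g_{\max(z,z_0)},g_{\max(\ell,z_0)}).$$
This completes the proof of (17).

## 4 Variance of $\frac{z}{z+x}$.

By reversibility, ${\rm Var}[g_z,t]=\int e^{-\omega t}d\nu(\omega)$ for a positive measure $\nu$ on $[0,\infty)$. For a field $\phi$ put
$$\|\phi\|_\ell^2=\sup_U\frac{\langle\phi\cdot\nabla U\rangle^2}{{\rm Var}\,U+\ell^{2-\alpha}{\cal E}(U)},$$
where $U$ runs over nonconstant observables. The variational formula for the resolvent and Lemma 1(a) give
$$R(\ell):=\int\frac{d\nu(\omega)}{1+\omega\ell^{2-\alpha}}=\|\phi^z\|_\ell^2 . \tag{18}$$
For any $\xi\in{\cal V}$, Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\|\phi\|_\ell^2\le{\cal B}(\xi)+\beta D\,\ell^{\alpha-2}\Big\langle\sum_ax_a^2(\phi_a-\xi_a)^2\Big\rangle . \tag{19}$$

**Lemma 6.** *Let $1\le\ell\le\ell_N$, and let $\phi\in{\cal V}$ have bounded $A\phi$. Suppose that*
$$|\phi_a|\le\kappa_1\Lambda^{M_1}\ell^{-\alpha}G(v_a),\qquad|(A\phi)_a|\le\kappa_2\Lambda\,v_a^{-1/2}(1+v_a^{-\alpha}).$$
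*Then $\|\phi\|_\ell^2\le C\kappa_1(\kappa_1+\kappa_2)$.*

*Proof.* Let $\rho_a=v_a/(1+v_a)$. Then
$$\partial_a\rho_a=\chi_1(v_a)^2,\qquad c_{ab}(\rho_a-\rho_b)^2=\beta\chi_1(v_a)^2\chi_1(v_b)^2.$$
Since $\chi_1(v_a)^2\le x_a^\alpha$, componentwise multiplication by $\rho$ preserves ${\cal V}$. Take $\xi_a=\rho_a\phi_a$ in (19). The second term there is at most $C\kappa_1^2$ by (7), because $v^2G^2/(1+v)^2$ is tame.

For the first term, expanding the squares gives
$${\cal B}(\rho\phi)={\cal B}(\phi,\rho^2\phi)+\Big\langle\sum_a\phi_a^2(\partial_a\rho_a)^2+\sum_{a<b}c_{ab}\phi_a\phi_b(\rho_a-\rho_b)^2\Big\rangle .$$
By Lemma 1(b), this is at most
$$\Big\langle\sum_a\rho_a^2\,|\phi_a|\,|(A\phi)_a|\Big\rangle+C\Big\langle\Big(\sum_a|\phi_a|\,\chi_1(v_a)^2\Big)^2\Big\rangle .$$
The functions $v^{3/2}(1+v)^{-2}(1+v^{-\alpha})G$ and $G\chi_1^2$ are tame. By (7) the two terms are at most $C\kappa_1\kappa_2$ and $C\kappa_1^2$. ∎

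Let $1\le z\le\ell\le\ell_N$. By Lemma 3 and (12), Lemma 6 applies to $\phi^z$ with $\kappa_1=\kappa_2=C\sqrt\mu$. It applies to $\phi^z-\phi[\chi_z]/\pi$ with $\kappa_1=Cz^{-\delta}\sqrt\mu$ and $\kappa_2=C\sqrt\mu$. Therefore
$$R(\ell)\le C\,\frac z\ell,\qquad\big\|\phi^z-\phi[\chi_z]/\pi\big\|_\ell^2\le Cz^{-\delta}\,\frac z\ell . \tag{20}$$
Since $\varepsilon$ was arbitrary, the estimates obtained so far may be used for $\ell$ up to any fixed multiple of $\ell_N$.

*Proof of (3).* Take $U=g_\ell$ in (18). By (7), ${\cal E}(g_\ell)\le C\ell^{\alpha-2}$. Together with (17) this gives $R(\ell)\ge cz/\ell$.

Let $t^\theta\ge z$. The upper bound follows from (20) and $e^{-s}\le(1+s)^{-1}$. For the lower bound we use
$$\frac1{1+Qs}\le e^{1-s}+\frac2{Q(1+s)},\qquad s\ge0,\ Q\ge1.$$
Put $s=\omega t$ and integrate against $\nu$. This gives
$$e\,{\rm Var}[g_z,t]\ge R\big((Qt)^\theta\big)-\frac2QR(t^\theta)\ge\Big(\frac c{Q^\theta}-\frac CQ\Big)\frac z{t^\theta}.$$
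As $\theta<1$, a large fixed $Q$ makes the bracket positive. For $t^\theta<z$, both bounds follow from monotonicity in $t$ and ${\rm Var}\,g_z\le C$. ∎

*Proof of (4).* We first show that
$$\frac{R(\ell)}\mu\longrightarrow\frac I{\pi^2\beta}\qquad\text{as }z\to\infty,\ \mu\to0. \tag{21}$$
Let $X_\ell=X(\cdot/\ell)$, which has scale $\ell$. Put
$$I_1=\int_0^\infty XY\,\frac{dv}v,\qquad I_2=\int_0^\infty v^{\alpha-3}Y^2\,dv .$$
By (10), $I_1+I_2=I$.

For the upper bound, apply (19) to $\phi[\chi_z]$ with $\xi=\sqrt\mu\,\phi[X_\ell]$:
$$\frac{\|\phi[\chi_z]\|_\ell^2}\mu\le{\cal B}(\phi[X_\ell])+\frac{\ell^{-\alpha}}{\beta D}\Big\langle\sum_av_a^{2-2\alpha}(k_\mu-X)^2(v_a)\Big\rangle .$$
By Lemma 1(b), Lemma 3 and (7), the first term tends to $I_1/\beta$. The error from Lemma 3 is negligible because $e(\ell v)\le C\ell^{-\delta}(v^{-\alpha}+v^{1/2})$.

By (10), $k_\mu-X$ and its derivative in $\ln v$ are $O(\min(v^{-1/2},v^{-3/2}))$. So the second summand is tame, uniformly in $\mu$. The second term therefore tends to
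$$\frac1\beta\int_0^\infty v^{1-\alpha}(v^{-1/2}-X)^2dv=\frac{I_2}\beta .$$
With (20), this proves the upper bound in (21).

For the lower bound, take the observable
$$U=\sum_a\int_0^{v_a}Y(v)\,\frac{dv}v .$$
It satisfies $\partial_aU=TX_\ell(x_a)$. Apply Proposition 5 to $-g_z$, and also to $U$ with $z=\ell$. Since $G|Y|$ has a tame majorant, (7) gives
$$\frac{\langle\phi^z\cdot\nabla U\rangle}{\sqrt\mu}\to\frac I{\pi\beta},\qquad{\rm Var}\,U\to\frac{I_1}\beta,\qquad\ell^{2-\alpha}{\cal E}(U)\to\frac{I_2}\beta .$$
Substituting in (18) completes the proof of (21).

Now take a sequence of triples $(N,z,t)$ as in the theorem. Put $F(s)=z^{-1}t^\theta\,{\rm Var}[g_z,st]$. For each fixed $q>0$, (21) gives
$$\int_0^\infty e^{-qs}F(s)\,ds=\frac{t^\theta}{zq}\,R\big((t/q)^\theta\big)\longrightarrow\frac I{\pi^2\beta}\,q^{\theta-1}.$$
By (11), the limit is the Laplace transform of $C_\theta s^{-\theta}$. The continuity theorem gives convergence of the integrals of $F$ over bounded intervals. Since each $F$ is decreasing, $F(1)\to C_\theta$. This completes the proof of Theorem 1. ∎

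## A Solution of the linearized equation.

We prove Lemma 4 by a Mellin transform. Difference equations of the same kind are solved with double gamma functions in the theory of stable processes [18].

Put $\varkappa=2-\alpha\in(3/2,2)$. Let $S$ be the double sine function with periods $1$ and $\varkappa$. We use the following facts [19, Appendix A]. The function $S$ is meromorphic and real on the real axis. Its zeros are the points $-j-l\varkappa$ and its poles are the points $1+\varkappa+j+l\varkappa$, for integers $j,l\ge0$, counted with multiplicity. It satisfies
$$S(p+1)=\frac{S(p)}{2\sin(\pi p/\varkappa)},\qquad S(p+\varkappa)=\frac{S(p)}{2\sin\pi p}.$$
In vertical strips, as $|\Im p|\to\infty$,
$$\ln|S(p)|=\frac{\pi|\Im p|}\varkappa\Big(\frac{1+\varkappa}2-\Re p\Big)+O(1).$$

Define
$${\cal M}(p)={\rm const}\cdot(\pi\varkappa)^{-p/\varkappa}\,\frac{\Gamma(-p/\varkappa)\,S(-p)}{S(\tfrac12-p)\,\sin\big(\pi(p+\tfrac12)/\varkappa\big)},$$
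with the constant chosen to make the residue at $-1/2$ equal to one.

In the strip $-\varkappa-1<\Re p<\varkappa-1/2$, the only poles of ${\cal M}$ are simple ones at $\pm1/2$. Indeed, the pole of $\Gamma$ at $0$ is cancelled by $S(-p)$, and the zero of the sine at $-\varkappa-1/2$ is cancelled by $S(1/2-p)$. By Stirling's formula ${\cal M}$ decays exponentially in vertical strips. The second functional equation gives
$${\cal M}(p-\varkappa)=-\pi p\cot(\pi p)\,{\cal M}(p).$$

Now put
$$X(v)=\frac1{2\pi i}\int_{\Re p=-1/4}{\cal M}(p)\,v^p\,dp .$$
Moving the contour past $\pm1/2$ shows that $X$ has scale $1$. By (1), $Tv^p=\pi p\cot(\pi p)v^p$, so
$$Y(v)=-\frac1{2\pi i}\int_{\Re p=-1/4}{\cal M}(p-\varkappa)\,v^p\,dp .$$
This integrand is analytic for $-1<\Re p<\varkappa-1/2$. Since $\varkappa-1/2>1$, the bound on $Y$ follows. Moving the contour for $X$ to $\Re p=-1/4-\varkappa$ gives $X=v^{-1/2}-v^{-\varkappa}Y$, which is (10).

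By Mellin inversion,
$$I=\lim_{p\to1/2}\pi p\cot(\pi p)\,{\cal M}(p)=-\frac{\pi^2}2\,{\rm Res}_{1/2}\,{\cal M}.$$
The first functional equation gives $S'(0)=2\pi\theta S(1)$ and $S(-1/2)=-2\sin(\pi\theta/2)S(1/2)$. Hence $S$ drops out of the ratio of the residues at $\pm1/2$, and
$$-{\rm Res}_{1/2}\,{\cal M}=-\Big(\frac\theta\pi\Big)^\theta\frac{\Gamma(-\theta/2)}{\Gamma(\theta/2)}\,\frac{\sin(\pi\theta/2)}{\sin\pi\theta}=\Big(\frac\theta\pi\Big)^\theta\frac{\Gamma(1-\theta/2)}{2\cos(\pi\theta/2)\,\Gamma(1+\theta/2)} .$$
This proves (11). ∎

## B The counting function.

We prove Lemma 2 by comparing the levels with configurations on which all the forces point the same way.

*Reference configurations.* Define $q_j$ by $n(q_j)=j$. Let $\tilde q_j=q_je^{s_j}$, where $s_j=s_1j^\kappa$, $s_1\ge0$ and $0<\kappa\le1/2$. We claim that, uniformly in $s_1$ and $\kappa$,
$$\sum_{i\ge1,\;i\ne j}\frac{\tilde q_j}{\tilde q_j-\tilde q_i}=\alpha q_j^\alpha+O(1+\kappa s_jj). \tag{22}$$

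For $s_1=0$ the summand is $f(i/j)$, with $f(v)=(1-v^{1/\alpha})^{-1}$. Subtract $\alpha(1-v)^{-1}{\bf 1}_{|1-v|\le1/2}$, whose sum vanishes by symmetry. What remains is integrable and of bounded variation. So the sum is
$$j\,{\rm P}\!\int_0^\infty f+O(1)=j\pi\alpha\cot\pi\alpha+O(1)=\alpha q_j^\alpha+O(1).$$

In general, put $w=\ln(i/j)$. The derivative of the summand with respect to $s_j$ is
$$\frac{e^{\kappa w}-1}{4\sinh^2\frac12\big(w/\alpha+s_j(e^{\kappa w}-1)\big)} .$$
For $|i-j|\le j/2$ this equals $\kappa(\alpha^{-1}+\kappa s_j)^{-2}j/(i-j)+O(\kappa)$, and the odd part cancels in the sum. For the other $i$ it is $O(\kappa|w|e^{-(1/\alpha-\kappa)|w|})$. Both ranges contribute $O(\kappa j)$, which proves (22).

For a configuration $\bar x$, and each $a$ with $\bar x_a>0$, put
$$f_a=\beta^{-1}\partial_aH(\bar x)=\alpha\bar x_a^\alpha-\frac1\beta-\sum_{b\ne a}\frac{\bar x_a}{\bar x_a-\bar x_b}.$$
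Fix an integer $1\le h\le N$. We use two choices of $\bar x$.

The *lower* configuration has $\bar x_a=0$ for $a\le h$ and $\bar x_a=q_{a-h}$ for $a>h$. The $h$ levels at the origin contribute $h$ to the sum. The terms omitted from (22) are negative. Thus $f_a\le-h+C$ for $a>h$.

The *upper* configuration has $\bar x_a=\tilde q_{a+h}$, with $s_j=(j/N^{1-\varepsilon/6})^\kappa$. Write $j=a+h$. Each omitted term with $i\le h$ is at least one. The omitted terms with $i>N+h$ have total modulus at most
$$\sum_{i>N+h}\frac{j^2}{i^2-j^2}\le\frac{Cj^2\ln N}N=o(s_jj),$$
uniformly as $N\to\infty$. Also $\tilde q_j^\alpha-q_j^\alpha\ge cs_jj$. We fix $\kappa$ so small that this dominates the error $O(\kappa s_jj)$ in (22). Then $f_a\ge h-C$.

*Deviations.* Let $d_a=\ln(x_a/\bar x_a)$ and $p\ge4$. Take $\vartheta(d)=d_+^p$ for the upper configuration and $\vartheta(d)=-d_-^p$ for the lower one. In the latter case $\vartheta(d_a)=0$ for $a\le h$, and these indices are left out of the sums below. Integration by parts gives
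$$\sum_a\langle\vartheta(d_a)\,\partial_aH\rangle=\sum_a\langle\vartheta'(d_a)\rangle .$$
A pair $a<b$ contributes to $\sum_a\vartheta(d_a)\big(\partial_aH(x)-\partial_aH(\bar x)\big)$ the amount
$$-\beta\big(\vartheta(d_b)-\vartheta(d_a)\big)\Big(\frac{x_b}{x_b-x_a}-\frac{\bar x_b}{\bar x_b-\bar x_a}\Big).$$
This is nonnegative, because $\vartheta$ is nondecreasing and $x_b/(x_b-x_a)$ decreases in $x_b/x_a$. Hence
$$\beta\sum_a\Big\langle\vartheta(d_a)\big[f_a+\alpha\bar x_a^\alpha(e^{\alpha d_a}-1)\big]\Big\rangle\le\sum_a\langle\vartheta'(d_a)\rangle .$$

Write $d=(d_a)_\pm$ and $j=a\pm h$, with the upper sign for the upper configuration. For large $h$ we obtain
$$\sum_a\Big\langle d^p\big[\tfrac12\beta h+cj\min(d,1)\big]-pd^{p-1}\Big\rangle\le0 .$$
When $h\ge4p$, the quantity $pd^{p-1}-d^p[\beta h/4+cj\min(d,1)]$ is positive only if $d\le C_p\min(h^{-1},j^{-1/2})$. Its sum over $j$ is therefore at most $C_ph^{3-p}$. It follows that
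$$\sum_a\langle d^p\rangle\le C_ph^{2-p},\qquad{\rm Prob}\big(d>h^{-1/2}\big)\le C_ph^{2-p/2}.$$

Let $\Delta_a=|\ln(x_a/q_a)|$ for $a\le N^{1-\varepsilon/3}$. For larger $a$ let $\Delta_a$ be the negative part of $\ln(x_a/q_a)$. Choose $h=\lceil\sqrt a\,\rceil$. For large $a$ we have $|\ln(q_{a\pm h}/q_a)|\le Ca^{-1/2}$. For $a\le N^{1-\varepsilon/3}$ we also have $s_{a+h}\le Ca^{-\kappa\varepsilon/6}$. With $\delta_0=\kappa\varepsilon/7$, we conclude that
$${\rm Prob}\big(\Delta_a>a^{-\delta_0}\big)\le C_pa^{-p}\qquad\text{for all }a\le N\text{ and all }p. \tag{23}$$

*The function $\Lambda$.* Let $J$ be the largest $a$ with $\Delta_a\ge2a^{-\delta_0}$, and let $J=0$ if there is none.

If $a={\cal N}(x)>J$, then $a\le n(x)\exp(2\alpha a^{-\delta_0})$. Hence ${\cal N}\le n+J+Cn^{1-\delta_0}$ for every $x$.

For $x\le B$ put $a=\max({\cal N}(x),J)+1$. Either $a>N^{1-\varepsilon/3}\ge n(x)$, or $n(x)\le n(x_a)\le a+Ca^{1-\delta_0}$. In both cases $n\le{\cal N}+J+1+Cn^{1-\delta_0}$.

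Therefore (6) holds with $\delta=\alpha\delta_0$ for any $\Lambda\ge C\max(1,J)$. Finally put
$$Z_0=\lambda_0^r\Big(1+\sum_aa^r\min\big(1,(a^{\delta_0}\Delta_a-1)_+\big)\Big)\ge\big(\lambda_0\max(1,J)\big)^r .$$
By (23), $\langle Z_0^2+|\nabla Z_0|^2\rangle$ is bounded uniformly in $N$. Let $Z$ minimize $\langle Z^2+|\nabla Z|^2\rangle$ over the closed convex set $\{Z\ge Z_0\}$. It obeys the same bound. Varying it in nonnegative directions gives $LZ\le Z$ weakly. The function $\Lambda=Z^{1/r}$ has all the required properties. ∎

## C The covariance formula.

We prove Lemma 1, working in the variables $y_a$, in which $\Omega$ is a convex cone.

First, smooth compactly supported fields are dense in ${\cal V}$. Truncating the components at a common height approximates any field by bounded ones, by dominated convergence. The probability density vanishes to order $\beta\ge1$ on the walls of the cone. Logarithmic cutoffs therefore give compactly supported functions $0\le\rho_j\le1$ with $\rho_j\to1$ and $\langle|\nabla\rho_j|^2\rangle\to0$. For bounded $\phi$ we have ${\cal B}(\phi-\rho_j\phi)\to0$, and it remains to mollify.

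Let $O_j$ be smooth bounded convex domains which have closure in $\Omega$ and increase to $\Omega$.

(a) Solve $-Lw_j=F-F_j$ in $O_j$ with Neumann boundary conditions, where $F_j$ is the conditional mean of $F$ on $O_j$. By Reilly's formula [20], $\langle(Lw_j)^2{\bf 1}_{O_j}\rangle$ is the sum of the energy ${\cal B}$ of $\nabla w_j$ on $O_j$ and a boundary term. That term is nonnegative on a convex domain. So these energies are at most ${\rm Var}\,F$.

A weak subsequential limit $\phi^F$ of the $\nabla w_j$ lies in ${\cal V}$ and satisfies $A\phi^F=\nabla F$. The identity
$$\langle(F-F_j)U\,{\bf 1}_{O_j}\rangle=\langle\nabla w_j\cdot\nabla U\,{\bf 1}_{O_j}\rangle$$
passes to the limit, because $x_a^{\alpha/2}\partial_aw_j{\bf 1}_{O_j}$ is bounded in $L^2$ and $x_a^{-\alpha/2}\partial_aU\in L^2$.

(b) For smooth compactly supported $\phi$, put $\nabla^*\phi=\sum_a(\partial_aH-\partial_a)\phi_a$. Integration by parts gives $\langle\phi\cdot\nabla U\rangle={\rm Cov}(\nabla^*\phi,U)$ and
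$$\langle(\nabla^*\phi)^2\rangle=\Big\langle\sum_{a,b}\big(\partial_a\phi_b\,\partial_b\phi_a+\phi_a\phi_b\,\partial_a\partial_bH\big)\Big\rangle\le{\cal B}(\phi).$$
The first assertion follows by density. So does the second, since $\langle x_1^{-\alpha}\rangle<\infty$.

(c) Let $\phi^{(j)}$ be the ${\cal B}$-orthogonal projection of $\phi$ onto $H^1_0(O_j)^N$. Then $\phi^{(j)}\to\phi$, and $A\phi^{(j)}=A\phi$ in $O_j$. The field $\xi=(\phi^{(j)}-\Phi)_+$ lies in $H_0^1(O_j)^N$. Since $c_{ab}\ge0$,
$${\cal B}(\xi)\le{\cal B}(\phi^{(j)}-\Phi,\xi)\le0 .$$
Hence $\phi^{(j)}\le\Phi$, and we let $j\to\infty$. ∎
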